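# A Short Proof of the Guignard Constraint Qualification for Block Vanishing Constraint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niederer, Hansknecht, Potschka and Kostina proved that a mathematical program with blocks of vanishing constraints satisfies the Guignard constraint qualification under a tailored linear independence condition. They obtained this from a more general theorem that assumes only partial independence and a tailored Guignard condition. We give a short, self-contained proof of both statements and of the resulting strong stationarity of local minimizers. The general theorem reduces to the fact that two subspaces with trivial intersection have orthogonal complements that together span the whole space. The linear independence case needs, in addition, one application of the inverse function theorem.

## 1 Introduction

This note concerns first-order optimality conditions for *Mathematical Programs with Blocks of Vanishing Constraints* (MPBVCs) [1]. Its purpose is to simplify the proof of the main theorem of Niederer, Hansknecht, Potschka and Kostina [2]. The problem is

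$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & f(x)\\
\text{s.t.}\quad & g_k(x)=0,\quad h_l(x)\ge 0 &&\text{for all } k,\ l,\\
& H_i(x)\ge 0,\quad G_{i,j}(x)H_i(x)\ge 0 &&\text{for all } i,\ j.
\end{aligned}
\tag{MPBVC}
$$

All functions are real valued and continuously differentiable, and all indices range over finite sets. The range of $j$ may depend on $i$. The requirements $G_{i,j}\ge0$ of block $i$ are in force only where the controlling function $H_i$ is positive. Blocks of size one give the programs with vanishing constraints of Achtziger and Kanzow [3].

When both factors of a product $G_{i,j}H_i$ are zero, its gradient is zero too, and the constraint disappears from the linearization. The tangent cone can then be nonconvex and strictly smaller than the linearized cone. The Guignard constraint qualification (GCQ) asks only that the two cones have the same polar. In terms of conditions recalled in Section 2, the main result of [2] says that, at any feasible point,

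- **(a)** BVC-GCQ and partial BVC-LICQ together imply GCQ;
- **(b)** BVC-LICQ implies GCQ.

In either case a local minimizer is strongly stationary, and hence a Karush–Kuhn–Tucker (KKT) point. See [2, Theorems 10 and 12, Lemma 11, Corollary 13].

The proof in [2] follows the treatment of block size one by Hoheisel and Kanzow [4], which has precursors for equilibrium constraints [5, 6]. It attaches a nonlinear program, or branch, to each partition of the bi-active blocks and decomposes the cones accordingly. For (a), it represents the polars of the branch cones by multipliers and compares the multipliers of two complementary branches. Benko and Gfrerer [7] give an abstract form of such a comparison. For (b), the proof also passes through a Mangasarian–Fromovitz condition on every branch, a construction of feasible curves, and a perturbation argument.

There is a shorter known route to (b). One can write the constraints as $F(x)\in D$ with $D$ a union of polyhedra, and invoke the change-of-coordinates rule for normal cones [8, Exercise 6.7] or the theory of Mehlitz [9]. It then remains to compute the regular normal cone of $D$ and to match its image with the polar of the linearized cone. This route does not give (a), where the gradients of the $g_k$ and the active $h_l$ may be dependent.

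We instead write each linearized direction as a sum of two directions for which all bi-active products vanish. The closest earlier argument is that of Krulikovski, Ribeiro and Sachine [10, Theorem 3.3]. For cardinality problems with separable linear constraints, they avoid partitions by splitting a direction into two tangent vectors along the two groups of variables. Our contribution is to observe that partial BVC-LICQ supplies a splitting without any separability, provided the summands are sought in the BVC-linearized cone. The resulting proof of (a) and (b) needs no branches, no computation of a polar or normal cone, and no theorem of the alternative.

The note is organized as follows.

- Section 2.1 describes the constraints near a feasible point and recalls why GCQ yields strong stationarity. Farkas' lemma is used only for this last purpose.
- Section 2.2 identifies the tangent cone under BVC-LICQ.
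- Section 2.3 proves the splitting and deduces (a) and (b).

No result of [2] is used. Its Mangasarian–Fromovitz condition is bypassed, and its algorithm is not discussed.

**Notation.** Let $X$ be the feasible set and fix $x^\star\in X$. All gradients and constraint qualifications refer to $x^\star$. We sort the pairs $(i,j)$ into

$$\mathcal I_{(+,+)},\quad \mathcal I_{(+,0)},\quad \mathcal I_{(0,+)},\quad \mathcal I_{(0,-)},\quad \mathcal I_{(0,0)}$$

by the signs of $\big(H_i(x^\star),G_{i,j}(x^\star)\big)$. Pairs in $\mathcal I_{(0,0)}$ are *bi-active*. A function $g_k$, $h_l$, $H_i$ or $G_{i,j}$ is *active* if it is zero at $x^\star$. Functions with different labels are counted separately. The active functions fall into three disjoint families:

- $\mathcal E$, consisting of all $g_k$ and those $H_i$ with $(i,j)\in\mathcal I_{(0,-)}$ for some $j$;
- $\mathcal P$, consisting of the active $h_l$, the other active $H_i$, and the $G_{i,j}$ with $(i,j)\in\mathcal I_{(+,0)}$;
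- the $G_{i,j}$ with $(i,j)\in\mathcal I_{(0,0)}$.

## 2 Constraint Qualifications without Branch Problems

### 2.1 Linearization and Strong Stationarity

The *tangent cone* $\mathcal T$ consists of all limits of quotients $(x^\nu-x^\star)/t_\nu$ with $x^\nu\in X$ and $t_\nu\downarrow0$. The *linearized cone* $\mathcal L$ consists of all $d$ such that $\nabla g_k^Td=0$ for all $k$ and $\nabla\varphi^Td\ge0$ for every constraint $\varphi\ge0$ of (MPBVC) with $\varphi(x^\star)=0$. Formula (2) below is well known; see [3, Lemma 4] and [2, Lemma 1].

**Lemma 1.** A point $x$ sufficiently close to $x^\star$ is feasible if and only if

$$
c(x)=0\ \ (c\in\mathcal E),\qquad c(x)\ge0\ \ (c\in\mathcal P),\qquad H_i(x)G_{i,j}(x)\ge0\ \ \big((i,j)\in\mathcal I_{(0,0)}\big).
\tag{1}
$$

Moreover,

$$
\mathcal L=\{d\mid \nabla c^Td=0\ \ (c\in\mathcal E),\quad \nabla c^Td\ge0\ \ (c\in\mathcal P)\}.
\tag{2}
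$$

*Proof.* Inactive functions keep their strict signs near $x^\star$. Together with the product rule, this gives the following forms of the constraint $G_{i,j}H_i\ge0$.

| Pair in | Near $x^\star$ | Linearized |
|---|---|---|
| $\mathcal I_{(+,+)}$ | no restriction | no restriction |
| $\mathcal I_{(+,0)}$ | $G_{i,j}(x)\ge0$ | $\nabla G_{i,j}^Td\ge0$ |
| $\mathcal I_{(0,+)}$ | $H_i(x)\ge0$ | $\nabla H_i^Td\ge0$ |
| $\mathcal I_{(0,-)}$ | $H_i(x)\le0$ | $\nabla H_i^Td\le0$ |
| $\mathcal I_{(0,0)}$ | $H_i(x)G_{i,j}(x)\ge0$ | no restriction |

Adding the constraints on the $g_k$, the active $h_l$ and the active $H_i$ gives (1) and (2). ∎

**Definition 1.** Write $M^-=\{p\mid p^Td\le0\text{ for all }d\in M\}$ for the polar of a set $M$. *GCQ* holds if $\mathcal T^-=\mathcal L^-$. The point $x^\star$ is *strongly stationary* if there are numbers $\mu_c$ with

$$
\nabla f=\sum_{c\in\mathcal E\cup\mathcal P}\mu_c\nabla c,\qquad \mu_c\ge0\ \ (c\in\mathcal P).
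\tag{3}
$$

Condition (3) is [2, Definition 2], with the multipliers that are required to be zero left out.

**Lemma 2.** The point $x^\star$ is strongly stationary if and only if it is a KKT point of (MPBVC). Both properties hold if $x^\star$ is a local minimizer satisfying GCQ.

*Proof.* Farkas' lemma [11] states that $z^Td\ge0$ for every solution $d$ of a finite system $a_r^Td=0$, $b_s^Td\ge0$ if and only if $z=\sum_r\alpha_ra_r+\sum_s\beta_sb_s$ with all $\beta_s\ge0$. Applied to the system defining $\mathcal L$, it shows that $-\nabla f\in\mathcal L^-$ is equivalent to the KKT conditions. Applied to (2), it shows that the same inclusion is equivalent to (3).

At a local minimizer, each $d\in\mathcal T$ satisfies $\nabla f^Td=\lim_\nu\big(f(x^\nu)-f(x^\star)\big)/t_\nu\ge0$. Under GCQ, therefore, $-\nabla f\in\mathcal T^-=\mathcal L^-$. ∎

### 2.2 Abadie Type CQ from Linear Independence

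The next conditions are those of [2, Definitions 3, 4 and 6].

**Definition 2.** The *BVC-linearized cone* is the closed cone

$$
\mathcal L^{\mathrm{BVC}}=\big\{d\in\mathcal L\ \big|\ (\nabla H_i^Td)(\nabla G_{i,j}^Td)\ge0\text{ for all }(i,j)\in\mathcal I_{(0,0)}\big\}.
\tag{4}
$$

*BVC-ACQ* holds if $\mathcal T=\mathcal L^{\mathrm{BVC}}$, and *BVC-GCQ* holds if $\mathcal T^-=(\mathcal L^{\mathrm{BVC}})^-$. *BVC-LICQ* holds if the gradients of all active functions are linearly independent.

Under BVC-LICQ, one change of coordinates makes all active functions linear. This device is classical (compare [8, Exercise 6.7]), and we write it out in full.

**Lemma 3.** BVC-LICQ implies BVC-ACQ.

*Proof.* Let $C$ be the vector of all active functions and $J$ its Jacobian at $x^\star$. By BVC-LICQ there is a matrix $R$ with $JR=I$. Put

$$\Phi(x)=x-x^\star+R\big(C(x)-J(x-x^\star)\big).$$

Then $\Phi(x^\star)=0$, $\Phi'(x^\star)=I$ and $J\Phi(x)=C(x)$. The last identity says that $c(x)=\nabla c^T\Phi(x)$ for every active function $c$. Substituting this in (1) and comparing with (2) and (4), we obtain, for $x$ near $x^\star$,

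$$x\in X\iff\Phi(x)\in\mathcal L^{\mathrm{BVC}}.$$

By the inverse function theorem, $\Phi$ has a local inverse with derivative $I$ at $0$. If $d\in\mathcal L^{\mathrm{BVC}}$, then $\Phi^{-1}(td)=x^\star+td+o(t)$ is feasible for small $t>0$, so $d\in\mathcal T$. Conversely, let $d\in\mathcal T$, with sequences $x^\nu$ and $t_\nu$. The vectors $\Phi(x^\nu)/t_\nu$ eventually lie in the closed cone $\mathcal L^{\mathrm{BVC}}$ and converge to $d$, so $d\in\mathcal L^{\mathrm{BVC}}$. ∎

### 2.3 Guignard CQ by Splitting Directions

It remains to compare $\mathcal L^{\mathrm{BVC}}$ with $\mathcal L$. For this the weaker independence condition of [2, Definitions 7 and 8] suffices.

**Definition 3.** The set of *nonsingular* bi-active pairs is

$$\mathcal B_{\mathrm{nsg}}=\{(i,j)\in\mathcal I_{(0,0)}\mid \nabla H_i^Td>0\text{ for some }d\in\mathcal L\}.$$

*Partial BVC-LICQ* holds if, whenever a linear combination of the gradients of the active functions is zero, the coefficient of $\nabla G_{i,j}$ is zero for every $(i,j)\in\mathcal B_{\mathrm{nsg}}$.

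**Lemma 4.** Under partial BVC-LICQ, every $d\in\mathcal L$ is a sum of two vectors in $\mathcal L^{\mathrm{BVC}}$.

*Proof.* Let

$$U=\operatorname{span}\{\nabla c\mid c\in\mathcal E\cup\mathcal P\},\qquad V=\operatorname{span}\{\nabla G_{i,j}\mid (i,j)\in\mathcal B_{\mathrm{nsg}}\}.$$

If a combination of the generators of $V$ lies in $U$, its coefficients are zero by partial BVC-LICQ. Hence $U\cap V=\{0\}$, and so $U^\perp+V^\perp=\mathbb R^n$. Write

$$d=u+v,\qquad u\in U^\perp,\quad v\in V^\perp.$$

Every linear form in (2) vanishes at $u$, so both $u$ and $v=d-u$ belong to $\mathcal L$. Now let $(i,j)$ be bi-active.

- Since $\nabla H_i\in U$, we have $\nabla H_i^Tu=0$.
- If $(i,j)\in\mathcal B_{\mathrm{nsg}}$, then $\nabla G_{i,j}^Tv=0$. Otherwise $\nabla H_i$ is orthogonal to all of $\mathcal L$, so $\nabla H_i^Tv=0$.

Thus every product in (4) is zero at $u$ and at $v$, and $u,v\in\mathcal L^{\mathrm{BVC}}$. ∎

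**Theorem 5.** Let $x^\star$ be any feasible point of (MPBVC).

**(a)** If BVC-GCQ and partial BVC-LICQ hold, then GCQ holds.

**(b)** If BVC-LICQ holds, then GCQ holds.

*Proof.* (a) By Lemma 4, a linear form that is nonpositive on $\mathcal L^{\mathrm{BVC}}$ is nonpositive on $\mathcal L$. The converse holds because $\mathcal L^{\mathrm{BVC}}\subseteq\mathcal L$. With BVC-GCQ, this gives $\mathcal L^-=(\mathcal L^{\mathrm{BVC}})^-=\mathcal T^-$.

(b) BVC-LICQ implies partial BVC-LICQ by definition, and BVC-GCQ by Lemma 3. Apply (a). ∎

**Corollary 6.** A local minimizer satisfying the hypothesis of (a) or (b) is strongly stationary and is a KKT point. Under BVC-LICQ, the multipliers in (3) are unique.

*Proof.* Combine Theorem 5 with Lemma 2. Under BVC-LICQ, the gradients on the right of (3) are linearly independent. ∎

**Remark.** Partial BVC-LICQ was used only through $U\cap V=\{0\}$, so (a) remains true with this condition in its place. The condition is strictly weaker. At $x^\star=0\in\mathbb R^2$, take the single block $H_1=x_1$, $G_{1,1}=x_2$, $G_{1,2}=-x_2$, which models a vanishing equality. Both pairs are nonsingular and $\nabla G_{1,1}+\nabla G_{1,2}=0$, so partial BVC-LICQ fails. Yet $U$ and $V$ are the two coordinate axes and $X=\mathcal T=\mathcal L^{\mathrm{BVC}}$, so the proof still gives GCQ.

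The condition cannot simply be dropped. For $H_1=x$ and $G_{1,1}=-x$ at $0\in\mathbb R$, we have $\mathcal T=\mathcal L^{\mathrm{BVC}}=\{0\}$ and $\mathcal L=[0,\infty)$. Here BVC-GCQ holds and GCQ fails.

## 3 Conclusion

The passage from BVC-GCQ to GCQ rests on the identity $U^\perp+V^\perp=\mathbb R^n$, which treats all blocks at once, whatever their sizes. Under BVC-LICQ, one change of coordinates shows in addition that the two summands are tangent vectors. This recovers the main theorem of [2] at full strength, for data that are only once continuously differentiable and with a slightly weaker independence assumption in part (a).
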